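\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Social Learning with Coordination Motives\\ and Few Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song (2015) showed that communities of agents who wish to coordinate can come arbitrarily close to learning the state from bounded signals. His theorem requires them to observe ever more predecessors, together with everything those predecessors could observe. We ask how much observation is needed in his model when large communities occur with positive probability. If community size is random and public, two observations suffice. Every deterministic network in which each late community observes two predecessors whose positions tend to infinity has an equilibrium with exact asymptotic learning. With bounded beliefs, one observation does not suffice. If community size is fixed and beliefs are bounded, no finite number suffices. For each $M$ there is a network with $M$ such predecessors on which pure strategy equilibria cannot even approximate asymptotic learning. Finally, if the number of observations diverges in probability, exact learning is attainable on every deterministic or random network, whether size is random or fixed.
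\end{abstract}

\section{Introduction}

A society that learns by watching actions faces a conflict. An action tells successors something new only if it depends on a private signal, and an action that depends heavily on a weak signal is often wrong. Agents who care only about being right may therefore stop using their signals and herd.

Song \cite{Song} observed that a wish to coordinate can ease this conflict. Think of hospital departments that choose, one after another, between two record systems. The staff of a department share their information, and each of them would rather use the system her colleagues use. If the department is large, nobody gains by deviating alone from a common choice. It can then follow its own evidence against a trend, and other departments learn from this.

The main theorem of \cite{Song} gives, for each $\epsilon>0$, an equilibrium in which late agents are right with probability above $1-\epsilon$. It assumes \emph{infinite complete observations}: the number of observed communities diverges, and an observer also sees whatever those communities could have seen. This leaves open whether $\epsilon$ can be removed, and what happens on networks in which each department knows the choices of only a few others. We give three results, assuming throughout that large communities have positive probability.

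First, suppose that community size is random. As in \cite{Song}, past sizes are public. Then exact asymptotic learning occurs in some equilibrium whenever each late community is sure to observe two given predecessors whose positions tend to infinity (Theorem~\ref{t:two}). Nothing else is assumed about the network. The error $\epsilon$ and the completeness requirement both disappear, and infinitely many observations become two. With bounded beliefs, two cannot be lowered to one.

Second, suppose that community size is fixed and beliefs are bounded. Then no finite number of observations guarantees learning. For every $M$ we construct a network with $M$ such predecessors per community on which, in every pure strategy equilibrium, infinitely many communities err with probability above an explicit constant (Theorem~\ref{t:fixed}). The proof applies to all decision rules for the communities, so the obstacle is the network itself. Sizes carry no information about the state, yet their randomness decides whether this network can learn.

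Third, if the number of observations diverges, a simple cutoff rule gives exact learning on any deterministic or random network, with random or fixed size (Theorem~\ref{t:many}). Completeness is thus unnecessary in Song's own setting as well.

Section 2 reviews related work and Section 3 states the model. Sections 4 and 5 treat finite and infinite observations. Section 6 discusses the scope of the results and Section 7 concludes. The proofs are in the Appendix.

\section{Literature Review}

Herding was identified by Banerjee \cite{Ban} and by Bikhchandani, Hirshleifer and Welch \cite{BHW}. Smith and S{\o}rensen \cite{SS} traced it to bounded private beliefs, and Acemoglu et al.\ \cite{ADLO} extended the analysis to general networks. Recently Sugano \cite{Sug} and Chen \cite{Chen} constructed deterministic networks on which agents without coordination motives learn from bounded signals. Chen's network has bounded neighborhoods. These two papers design a favorable network, whereas our positive results take the network as given.

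Our model is that of Song \cite{Song}. The later article of Song and Zhang \cite{SZ} relates learning under coordination motives to how observations are connected. Arieli \cite{Ari} shows that payoff externalities can permit learning from bounded signals when the whole history is observed.

The closest mathematical work concerns testing with finite memory. Cover \cite{Cov} learned from bounded signals by waiting for long runs of equal signals, and Koplowitz \cite{Kop} showed that three memory states are needed and suffice. Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT} proved that designed rules can learn when each agent sees her $K\geq2$ \emph{immediate} predecessors, and cannot when $K=1$. Their rules give an equilibrium of Song's model on that network if all communities are large. Theorem~\ref{t:two} extends the threshold of two to arbitrary deterministic networks, using public randomness and allowing small communities. Theorem~\ref{t:fixed} shows that the extension is false without public randomness. We borrow Cover's runs, combined as in the ``tribes'' function of Ben-Or and Linial \cite{BL}. Our lower bound compares transition probabilities across states, as Hellman and Cover \cite{HC} do for time-invariant automata. Sugano \cite{Sug} also assigns observers to every subset of a group, for the opposite purpose.

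Finally, it is well known that a few agents who reveal their signals can help the others. See Sgroi \cite{Sgr}, Cheng, Hann-Caruthers and Tamuz \cite{CHT}, and Peres et al.\ \cite{PRSS}, where the whole history is observed. Banerjee and Fudenberg \cite{BF} obtain learning in a continuum population from disagreement within samples. The rule in Theorem~\ref{t:many} draws on both ideas.

\section{Model}

We use the model of \cite{Song} with exogenous observation.

\subsection{Private Signal Structure}

The state $\theta\in\{0,1\}$ has a uniform prior. One community moves in each period $t=1,2,\dots$, and we identify it with $t$. The sizes $Q^t$ are i.i.d., independent of $\theta$, with a distribution $G$ of finite support. The sizes $Q^1,\dots,Q^t$ are commonly known in period $t$. Size is \emph{fixed} if $G$ is a point mass and \emph{random} otherwise.

The members of community $t$ share a signal $s^t\in(-1,1)$. Given the state and the sizes, signals are independent, with positive continuous densities $f^{Q^t}_\theta$. The ratio $f_1^Q/f_0^Q$ is strictly increasing. Private beliefs are \emph{bounded} if for some $\ell\geq2$ this ratio lies in $[1/\ell,\ell]$ for every $Q$ in the support of $G$.

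For $x\in[0,1]$, the \emph{$x$-cutoff rule} takes action 1 on the top interval of signals that has probability $x$ under $(f_0^Q+f_1^Q)/2$. It takes action 1 with probability $x+\Delta_Q(x)$ in state 1 and $x-\Delta_Q(x)$ in state 0. The function $\Delta_Q$ vanishes at 0 and 1, and it is strictly concave because the likelihood ratio increases. Hence
\begin{equation}\label{e:sigma}
\Delta_Q(x)\geq\sigma x(1-x),\qquad\text{where }\sigma=\min_Q2\Delta_Q(1/2)>0 .
\end{equation}
Let $z^t$ be the action that the $\frac12$-cutoff rule assigns to $s^t$. In each state it is correct with probability at least $q=(1+\sigma)/2$.

\subsection{The Sequential Decision Process}

Community $t$ observes the identities and actions of the communities in a neighborhood $B^t\subset\{1,\dots,t-1\}$. Neighborhoods are independent of one another and of the state, sizes and signals. Their distributions are commonly known and form the \emph{observation structure}, or network.

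The members then choose actions in $\{0,1\}$ simultaneously. If an agent's action is taken by $m$ members in all, she receives $u_R(m)$ when it equals $\theta$ and $u_W(m)<u_R(m)$ otherwise. Both functions are strictly increasing, and $u_W(\hat Q)>u_R(1)$ for some $\hat Q$. A community is \emph{large} if $Q^t\geq\hat Q$ and \emph{small} otherwise. We maintain Song's assumption
\[
g=G(Q\geq\hat Q)>0 .
\]

\subsection{Perfect Bayesian Equilibrium}

As in \cite{Song}, an equilibrium is a pure strategy perfect Bayesian equilibrium. The following facts come from that paper.

\begin{prop}\label{p:eq}
(a) In equilibrium, all members of community $t$ take the same action $a^t$.
(b) Let each large community follow any rule based on its information, and let each small community choose a state of highest posterior probability. This is an equilibrium.
\end{prop}

To construct an equilibrium we therefore describe only the large communities.

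\subsection{Learning}

\begin{defn}
An equilibrium has \textbf{asymptotic learning} if $\PP(a^t=\theta)\to1$.
\end{defn}

The probability is taken over the state, signals, sizes and neighborhoods. Song also considers \emph{truth-telling observation}: given $B^t\neq\varnothing$, the state that community $t$ finds more likely is correct with probability tending to one. This follows from asymptotic learning whenever $\PP(B^t\neq\varnothing)\to1$.

\section{Results for Finite Observations}

\subsection{Conditions on Observation Structure}

A network has \emph{expanding observations} if $\max B^t\to\infty$ in probability, where $\max\varnothing=0$. It has \emph{infinite observations along} an infinite set $T$ of periods if $|B^t|\to\infty$ in probability along $T$. Theorem 1 of \cite{Song} assumes expanding observations, and observations that are infinite and complete along some $T$. We use the following condition instead.

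\begin{defn}
A network has \textbf{$M$ recent observations} if, for all large $t$, there are distinct nonrandom periods $p_1(t),\dots,p_M(t)$ that belong to $B^t$ with probability one, and each $p_j(t)\to\infty$.
\end{defn}

The periods $p_j(t)$ may diverge arbitrarily slowly. For a deterministic network the condition says that the $M$th largest element of $B^t$ diverges, so the case $M=1$ is expanding observations. That case is not enough, for the reason found in \cite{Kop,DOT}.

\begin{prop}\label{p:one}
Let beliefs be bounded. Suppose that each community in a set $T_0$ observes at most one community, which also belongs to $T_0$. Then $\PP(a^t\neq\theta)\geq1/(2\ell^2)$ for all $t\in T_0$, in every equilibrium.
\end{prop}

This proposition also shows that Song's theorem needs a qualification. Let each odd community observe only the previous odd community, and let each even community observe everyone before it. Observations are expanding, and they are infinite and complete along the even periods. Yet the odd communities do not approach learning. So either the hypothesis must hold along all periods, or the conclusion must be restricted to $T$. Theorem~\ref{t:many} below strengthens both readings.

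\subsection{Main Result}

\begin{thm}\label{t:two}
Assume that community size is random and that the network has two recent observations. Then there is an equilibrium with asymptotic learning and truth-telling observation.
\end{thm}

The proof has three steps. First consider a single late community. Because everyone has two recent observations, two disjoint paths lead back from it. One can carry a provisional decision while the other checks for a run of high signals. Repeating this pattern gives a bounded set of predecessors who, if they play suitable roles, bring the community as close to the truth as we wish.

Different communities need the same predecessors to play different roles. We therefore assign roles by a lottery computed from past sizes. Occasionally all the predecessors that a community needs are large and draw the right roles. This event is public, so everyone downstream can recognize it and imitate. A late community is very likely to be downstream of such an event.

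Finally, society restarts from time to time with a more demanding accuracy. Mistakes are common just after a restart. The restart dates are also drawn from past sizes, so any given late community is unlikely to move just after one.

\subsection{Fixed Community Size}

The lottery cannot be replaced by a clever deterministic assignment.

\begin{thm}\label{t:fixed}
Let beliefs be bounded and let $M\geq1$. There is a deterministic network, depending only on $M$ and $\ell$, that has $M$ recent observations and the following property. In every equilibrium and for every realization of the sizes,
\[
\PP(a^t\neq\theta\mid Q^1,\dots,Q^t)\geq(4\ell M)^{-9M}\quad\text{for infinitely many }t .
\]
In particular, if size is fixed, every equilibrium has $\liminf_t\PP(a^t=\theta)\leq1-(4\ell M)^{-9M}$.
\end{thm}

To overturn a consensus that is very likely right, society must collect many contrary signals. While it does so, the evidence is recorded in dissenting actions. Our network contains communities that observe $M$ of the dissenters and nobody else. To them an unfinished test looks like a new consensus, and their successors inherit the mistake. The proof follows a line of successors along which these mistakes offset the gains from finished tests.

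Theorems~\ref{t:two} and~\ref{t:fixed} are consistent because, with random size, the periods in which errors are likely depend on the realized sizes. With fixed size, the exponent in Theorem~\ref{t:fixed} is correct up to a factor of order $\log M$. This follows from the familiar device of letting some agents reveal their signals \cite{Sgr}.

\begin{prop}\label{p:upper}
Let size be fixed and the network deterministic. For each $M$ there is an equilibrium in which $\PP(a^t\neq\theta)\leq e^{-\sigma^2M/2}$ whenever $|B^t|\geq M$.
\end{prop}

\section{Results for Infinite Observations}

\subsection{Learning without Complete Observations}

We now allow arbitrary random neighborhoods, and size may be random or fixed. Let $n_\alpha$ be the number of large communities in $B^t$ that took action $\alpha$. Consider the $x$-cutoff rule with
\begin{equation}\label{e:rule}
x=\frac{c+n_1}{2c+n_0+n_1},\qquad c=\frac2\sigma .
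\end{equation}

\begin{thm}\label{t:many}
(a) If $|B^t|\to\infty$ in probability, the equilibrium in which large communities use \eqref{e:rule} has asymptotic learning and truth-telling observation.
(b) If observations are infinite along $T$, there is an equilibrium in which $\PP(a^t=\theta)\to1$ along $T$.
\end{thm}

Rule \eqref{e:rule} requires no knowledge of what the observed communities saw. Song uses completeness to control the effect of one more action on a posterior belief. We instead track the expected odds of a mistake. Up to a term of order $1/|B^t|$, these odds are at most a fixed fraction of their average over the neighborhood, however the observed actions are correlated.

\subsection{Summary}

For bounded beliefs, the table shows whether every network in a class has an equilibrium with asymptotic learning.
\begin{center}
\begin{tabular}{lcc}
\hline
Class of networks & Random size & Fixed size\\
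\hline
One recent observation & no & no\\
$M$ recent observations, $2\leq M<\infty$ & yes & no\\
$|B^t|\to\infty$ in probability & yes & yes\\
\hline
\end{tabular}
\end{center}

\section{Discussion}

\subsection{Public Randomness}

Theorem~\ref{t:two} relies on past sizes being public, including those of unobserved communities. They serve only as a lottery. With fixed size, the same proof works if a public coin is tossed in each period. On the networks of Theorem~\ref{t:fixed} with $M\geq2$, such a coin makes learning possible where it was impossible before.

\subsection{Scope of the Results}

Like Song's theorem, our positive results assert that a good equilibrium exists. They do not say that it is selected. Theorem~\ref{t:fixed} concerns pure strategies. In a mixed equilibrium a community may split, and its actions can then convey more than one bit. Theorem~\ref{t:two} allows random neighborhoods only when they contain two nonrandom recent communities.

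\section{Conclusion}

Coordination motives support exact learning with much less observation than infinite complete observations. On deterministic networks, two recent observations suffice when community size is random. When size is fixed and beliefs are bounded, a diverging number suffices and no finite number does.

Two questions remain open. One is whether Theorem~\ref{t:two} holds when the two recent communities are themselves drawn at random. The other is the exact order of the exponent between Theorem~\ref{t:fixed} and Proposition~\ref{p:upper}.

\appendix
\section*{APPENDIX}

When the sizes are held fixed, $P_\theta$ denotes probability given the sizes and the state. The \emph{overlap} of a random variable $X$ is
\[
\beta(X)=\sum_x\min\{P_0(X=x),P_1(X=x)\},
\]
with integrals in place of sums for signals. It is twice the smallest error probability of a guess based on $X$.

\begin{proof}[\textbf{Proof of Proposition~\ref{p:eq}}]
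Let $U_\alpha(m)$ be the expected payoff from action $\alpha$ when $m$ members take it. If $k$ of the $Q$ members take action 1 in equilibrium and $0<k<Q$, then
\[
U_1(k)\geq U_0(Q-k+1)>U_0(Q-k)\geq U_1(k+1)>U_1(k),
\]
which is impossible. This proves (a).

In a large community, conforming pays at least $u_W(Q)$ and deviating pays at most $u_R(1)$. In a small one, a deviator acts alone and does not raise her chance of matching the state. Later play does not affect her payoff. Off the equilibrium path, give the members any common belief and read each observed community's action from its first member. This proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{p:one}}]
Fix the sizes. We show by induction that $\beta(a^t)\geq\ell^{-2}$ on $T_0$. It suffices to bound the overlap of the information of $t$ for each realization of $B^t$. If $B^t$ is empty, $\beta(s^t)\geq1/\ell$. If $B^t=\{i\}$ and $\beta(a^i)\geq1/\ell$, then $\beta(a^i,s^t)\geq\ell^{-2}$.

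If $\beta(a^i)<1/\ell$, name the actions so that $\beta(a^i)=P_0(a^i=1)+P_1(a^i=0)$. Then $P_\alpha(a^i=\alpha)\geq\ell P_{1-\alpha}(a^i=\alpha)$ for both $\alpha$. No signal overturns $a^i$, so $\beta(a^i,s^t)=\beta(a^i)\geq\ell^{-2}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:two}}

Call $p_1(t)$ and $p_2(t)$ the \emph{parents} of $t$, and call the periods reached by repeatedly passing to a parent its \emph{ancestors}. For each fixed $d$, the earliest ancestor within $d$ steps of $t$ tends to infinity with $t$. A \emph{role} is a map $\{0,1\}^3\to\{0,1\}$ that determines $a^t$ from the parents' actions and $z^t$. It is described by eight bits. For $k\geq1$ put
\[
R=\lceil kq^{-k}\rceil,\qquad n_k=1+R(2k+1),\qquad \epsilon_k=e^{-k}+2k\Big(\frac{1-q}{q}\Big)^k .
\]
Then $\epsilon_k\to0$.

\begin{lem}\label{l:team}
For each $k$ and each sufficiently late $v$, there is a set $U_k(v)\ni v$ of at most $n_k$ periods, with a required role for each member, such that:

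(i) every member is reached from $v$ by passing to parents within $U_k(v)$;

(ii) if all members play their required roles, then $v$ errs with probability at most $\epsilon_k$, whatever the sizes and the behavior of other communities.
\end{lem}

\begin{proof}
Let $v_0=v$. Given $v_r$ with $r<R$, put a token on each of its parents. Repeat the following move $2k$ times: take the token at the later period and move it to a parent of that period not occupied by the other token. The vacated periods strictly decrease, and both final positions precede all of them. So the two tokens trace disjoint paths.

One token has vacated at least $k$ periods. Let $x_1>\dots>x_k$ be the first $k$ of them. Require $x_k$ to play $z^{x_k}$, and require $x_i$ to play $\min\{z^{x_i},a^{x_{i+1}}\}$ for $i<k$. Let $v_{r+1}$ be the final position of the other token, and require each period that this token vacated to copy the next period on its path. Require $v_r$ to play the larger of its parents' actions. Then
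\[
a^{v_r}=\max\big\{a^{v_{r+1}},\ \min\{z^{x_1},\dots,z^{x_k}\}\big\}.
\]
Finally, require $v_R$ to play 0. Let $U_k(v)$ be the set of periods given a role. No period gets two roles, since $v_{r+1}$ precedes all periods given a role in round $r$. The size bound and (i) are clear.

Now $a^v=1$ exactly when one of $R$ disjoint groups of $k$ periods has $z=1$ throughout. In state 0 this has probability at most $R(1-q)^k\leq\epsilon_k$. In state 1 it fails with probability at most $(1-q^k)^R\leq e^{-k}$.
\end{proof}

Next we define the lottery. Let $\xi_t=1$ if $Q^t$ is the largest possible size and $\xi_t=0$ otherwise. As size is random, $\gamma=\min\{\PP(\xi_t=0),\PP(\xi_t=1)\}>0$. Split $\{1,\dots,16n_k\}$ into eight sets $I_1,\dots,I_8$ of size $2n_k$, and put $w_k=2^{16n_k}$. For $t>w_k$, the \emph{$k$-role} of $t$ is the role whose $j$th bit is
\[
\sum_{i\in I_j}\xi_{t-2^i}\pmod 2 .
\]
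Say that $v$ is \emph{$k$-ready} if every member of $U_k(v)$ is large and has its required role as its $k$-role.

\begin{lem}\label{l:ready}
For every $k$ and $\tau>w_k$ there is $\Phi_k(\tau)>\tau$ with the following property. If $t\geq\Phi_k(\tau)$, then with probability at least $1-1/k$ there is a $k$-ready $v$, equal to $t$ or an ancestor of $t$, with $U_k(v)\subset[\tau,t]$.
\end{lem}

\begin{proof}
Write $n=n_k$ and $U=U_k(v)$ for a late $v$. For distinct $u,u'\in U$, the equation $u-2^i=u'-2^{i'}$ has at most one solution $(i,i')$, and $u-2^i=u'$ has at most one solution $i$. For a given $u$, these equations involve at most $2(n-1)$ values of $i$. So each role bit of each $u\in U$ contains a term $\xi_{u-2^i}$ whose index lies outside $U$ and appears in no other role bit of a member of $U$.

Select one such index for each bit, and condition on all other sizes. The bits are then independent, and each has its required value with probability at least $\gamma$. Hence $v$ is $k$-ready with probability at least $\delta=g^n\gamma^{8n}$. This event depends only on the sizes in $[\min U_k(v)-w_k,\,v]$.

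Choose $N$ with $(1-\delta)^N\leq1/k$. Let $v^1=t$, and obtain $v^{i+1}$ from $\min U_k(v^i)$ by passing to a parent $w_k+1$ times. The events that $v^1,\dots,v^N$ are $k$-ready depend on disjoint sets of sizes, so they are independent. All members of the sets $U_k(v^i)$ lie within a bounded number of steps of $t$. They are therefore at least $\tau$ when $t$ is large.
\end{proof}

\emph{Phases.} Choose dates $T_{k,0}<T_{k,1}<\dots<T_{k,2^k}=T_{k+1,0}$ such that $T_{k,0}>w_k$, the sets $U_k(v)$ are defined for $v\geq T_{k,0}$, and $T_{k,i+1}\geq\Phi_k(T_{k,i})$. Let $X_k\in\{0,\dots,2^k-1\}$ have binary digits $\xi_1,\dots,\xi_k$, and put $\tau_k=T_{k,X_k}$. Phase $k$ is the interval $[\tau_k,\tau_{k+1})$.

\emph{Strategies.} A period $t$ in phase $k$ is \emph{certified} if it has a certified parent in phase $k$, or if it is $k$-ready and $U_k(t)$ lies in phase $k$. The phase of $t$ and its certification are determined by $Q^1,\dots,Q^t$. A large community in phase $k$ copies its latest certified parent in that phase if it has one. Otherwise it plays its $k$-role. Before phase 1 it plays $z^t$. By Proposition~\ref{p:eq}, this defines an equilibrium.

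\emph{Certified communities are accurate.} Fix the sizes. We show by induction that a certified $t$ in phase $k$ errs with probability at most $\epsilon_k$. Suppose that $t$ has a certified parent in the phase. If $t$ is large it copies such a parent, and if it is small it does at least as well.

Otherwise $t$ is $k$-ready and $U_k(t)$ lies in the phase. No member of $U_k(t)$ has a certified parent in the phase, since by Lemma~\ref{l:team}(i) certification would then pass on to a parent of $t$. All members thus play their required roles, and Lemma~\ref{l:team}(ii) applies.

\emph{Late communities are probably certified.} Let $t\in[T_{k,i},T_{k,i+1})$ with $k\geq2$. If $X_k<i$, the interval $[T_{k,i-1},t]$ lies in phase $k$. Then $t$ is certified on the event of Lemma~\ref{l:ready} for $k$ and $\tau=T_{k,i-1}$. If $X_k>i$, put $\tau=T_{k-1,2^{k-1}-1}$. The interval $[\tau,t]$ lies in phase $k-1$, and $t$ is certified on the event of Lemma~\ref{l:ready} for $k-1$ and this $\tau$. Finally, $\PP(X_k=i)\leq(1-\gamma)^k$. A union bound gives
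\[
\PP(a^t\neq\theta)\leq(1-\gamma)^k+\frac1k+\frac1{k-1}+\max\{\epsilon_{k-1},\epsilon_k\},
\]
which tends to zero. \qed

\subsection*{Proof of Theorem~\ref{t:fixed}}

Put
\[
\pi=\frac1{4M},\quad Z=4\ell M,\quad \lambda=Z^{-M},\quad b=Z^{-7M},\quad \kappa=2bM(2\ell)^M,
\]
and choose an integer $D$ with $2^{M+4-D}\leq\lambda b$. We will use $(1-\pi)^{M^2}\geq(3/4)^M\geq2^{-M}$.

\emph{The network.} Periods are divided into consecutive finite generations $V_0,V_1,\dots$. Generation $V_0$ has $M$ communities, which observe nobody. For $n\geq1$, a \emph{slot} is a pair $(n,S)$, where $S$ is a set of $M$ communities from the generations $V_i$ with $(n-D)/2\leq i<n$. For each slot $(n,S)$, generation $V_n$ contains $M\cdot3^{2^M}$ communities with neighborhood $S$. Thus $|B^t|=M$ for $t>M$ and $\min B^t\to\infty$.

Fix the sizes and an equilibrium. We use only that each $a^t$ is a binary function of $s^t$ and the observed actions. Write $a^S$ for the actions of a set $S$, and $S\equiv\alpha$ for the event that they all equal $\alpha$.

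\emph{Layers.} A pattern $x\in\{0,1\}^M$ is \emph{$\alpha$-calm} for a community if, after observing $x$, it plays $1-\alpha$ with probability at most $\pi$ in both states. No pattern is both 0-calm and 1-calm. For each slot we can therefore choose $M$ of its communities that have the same 0-calm patterns and the same 1-calm patterns. Call this set the \emph{layer} $A(n,S)$. If $x$ is not $\alpha$-calm, each member plays $1-\alpha$ with probability above $\pi/\ell$ in both states. So, for $A=A(n,S)$ and both $\theta$,
\begin{equation}\label{e:leak}
P_\theta(A\equiv1-\alpha\mid a^S=x)\geq\lambda\quad\text{if $x$ is not $\alpha$-calm for }A .
\end{equation}

If infinitely many slots have $\beta(a^S)\geq b$, then infinitely many communities err with probability at least $b/2$, and we are done. Otherwise let $(n^*,S^*)$ be such a slot with $n^*$ maximal. One exists, because $\beta(a^{V_0})\geq\ell^{-M}\geq b$. From now on we consider only layers in generations $n\geq n^*$. For each of them $(n+1,A)$ is a slot, so $\beta(a^A)<b$.

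\begin{lem}\label{l:acc}
After interchanging the names of the two actions in some layers, every layer $A=A(n,S)$ satisfies the following for $\alpha=0,1$.

(i) Each member plays $\alpha$ with probability at least $1-2\pi$ in state $\alpha$.

(ii) $P_\alpha(A\equiv\alpha)\geq1/2$ and $P_{1-\alpha}(A\equiv\alpha)<b$.

(iii) If $S$ consists of members of layers, the pattern $(\alpha,\dots,\alpha)$ is $\alpha$-calm for $A$.
\end{lem}

\begin{proof}
Since $\beta(a^A)<b$, for each $\alpha$ there is a state $\theta_\alpha$ in which $A\equiv1-\alpha$ has probability below $b$. By \eqref{e:leak}, in that state $a^S$ is $\alpha$-calm with probability above $1-b/\lambda\geq1-\pi>1/2$. Hence $\theta_0\neq\theta_1$, and we name the actions so that $\theta_\alpha=\alpha$. This gives (i).

By (i), any $M$ members of layers all play $\alpha$ with probability at least $1-2\pi M=1/2$ in state $\alpha$. Together with $\beta(a^A)<b$ this gives (ii). It also gives (iii), because the patterns that are not $\alpha$-calm have total probability below $\pi$ in state $\alpha$.
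\end{proof}

Renaming leaves overlaps unchanged. By (i), a renamed action errs with probability at most $1/2$, so the original action errs at least as often. We may therefore work with the new names.

A \emph{checkpoint} in generation $n$ is a layer $A_0\subset V_n$ together with disjoint events $E_0,E_1$, determined by the actions through generation $n$, such that
\begin{equation}\label{e:dom}
P_{1-\alpha}(E_\alpha,\ a^{A_0}=x)\leq\kappa\,P_\alpha(E_\alpha,\ a^{A_0}=x)\quad\text{for all }\alpha,x .
\end{equation}
Its \emph{weight} is $W=P_1(E_0)+P_0(E_1)$. One should think of $E_\alpha$ as a recent consensus on $\alpha$, so that $W$ measures the probability of a wrong consensus.

\begin{lem}\label{l:step}
Given a checkpoint of weight $W$ in generation $n$, there is a checkpoint in a later generation of weight $W'\geq W-2^{M+3-n-D}$. Moreover, some member of a layer after generation $n$ errs with probability at least $W'/(4M)$.
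\end{lem}

\begin{proof}
Put $J=n+D$ and $\eta=2^{M+3-J}\leq1$.

\emph{Step 1: choosing the successors.} A \emph{chain} of length $h\leq J$ is a sequence of layers $A_i=A(n+i,S_i)$, $i=1,\dots,h$, with $S_1=A_0$ and $S_i\subset A_1\cup\dots\cup A_{i-1}$ for $i\geq2$. Every such choice of an $M$-set $S_i$ gives a slot, because $i\leq n+D$. Given the state and $a^{A_0}$, the actions in a chain are independent of $E_0$ and $E_1$. Let
\[
\Lambda_h=\max\big\{P_0(E_0,\ S\equiv1)+P_1(E_1,\ S\equiv0)\big\},
\]
where the maximum is over chains of length $h$ and $M$-sets $S\subset A_1\cup\dots\cup A_h$. Choose $j\in\{1,\dots,J\}$ to maximize $2^{-j}(\Lambda_j+\eta)$. Then
\begin{equation}\label{e:growth}
\Lambda_h\leq2^{h-j}(\Lambda_j+\eta)\quad\text{for }1\leq h\leq J .
\end{equation}
An index above $J-M$ gives a value at most $3\cdot2^{M-1-J}<\eta/2$, while the index 1 gives at least $\eta/2$. So $m=j+M\leq J$.

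Take a chain and a set $S$ that attain $\Lambda_j$. Extend the chain to length $m$ by setting $S_{j+1}=S$ and $S_i=A_{i-1}$ for $j+1<i\leq m$. Call $A_{j+1},\dots,A_m$ the \emph{final} layers.

\emph{Step 2: the new checkpoint.} For $j<i\leq m$, let $E'_{\alpha,i}$ be the event that $A_i\equiv\alpha$, that each of $A_{i+1},\dots,A_m$ observes an $\alpha$-calm pattern, and that these later layers contain fewer than $M$ actions $1-\alpha$ in total. Let $E'_\alpha=\bigcup_iE'_{\alpha,i}$. The events $E'_0$ and $E'_1$ are disjoint, since a unanimous layer contains $M$ equal actions.

Consider a realization of $A_{i+1},\dots,A_m$ allowed by $E'_{\alpha,i}$. Given $A_i\equiv\alpha$, its probability in state $1-\alpha$ is at most $\ell^M(1-\pi)^{-M^2}\leq(2\ell)^M$ times its probability in state $\alpha$. By Lemma~\ref{l:acc}(ii),
\[
P_{1-\alpha}(E'_{\alpha,i},\ a^{A_m}=y)\leq2b(2\ell)^MP_\alpha(E'_\alpha,\ a^{A_m}=y).
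\]
Summing over the $M$ values of $i$ shows that $(A_m,E'_0,E'_1)$ is a checkpoint. Its weight satisfies
\[
W'\leq\sum_{i=j+1}^m\big[P_1(A_i\equiv0)+P_0(A_i\equiv1)\big],
\]
so some member of a final layer errs with probability at least $W'/(2M)$. This proves the second assertion.

\emph{Step 3: new mistakes.} By Lemma~\ref{l:acc}(iii), if $S\equiv\alpha$, then in either state all final layers play $\alpha$ with probability at least $(1-\pi)^{M^2}$. Hence
\begin{equation}\label{e:gain}
P_0(E_0\cap E'_1)+P_1(E_1\cap E'_0)\geq2^{-M}\Lambda_j .
\end{equation}

\emph{Step 4: corrected mistakes.} We show that
\begin{equation}\label{e:loss}
P_1(E_0\setminus E'_0)\leq2^{-M-1}(\Lambda_j+\eta).
\end{equation}
Condition on $a^{A_0}=x$, and write $P^x_\theta$ for the resulting law. Say that a layer of the chain is \emph{alarmed} if the pattern it observes is not 0-calm. If $E'_0$ fails, then
\begin{equation}\label{e:bad}
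\text{some layer is alarmed, or the final layers contain at least $M$ ones.}
\end{equation}
Indeed, if there are fewer than $M$ ones, one of the $M$ final layers is all zeros.

Define a modified process, with law $\tilde P^x_\theta$, in which alarmed layers play 0 and other layers follow their strategies. In this process every member of the chain plays 1 with conditional probability at most $\pi$. Run both processes on the same signals. They have the same first alarmed layer and agree before it. So \eqref{e:bad} has the same probability in both.

We cover \eqref{e:bad} by events that specify few actions. Let $R_1=\varnothing$, let $R_i=S_i$ for $2\leq i\leq m$, and let $R_{m+1}$ be the union of the final layers. A set $C$ of chain members is \emph{rooted at $i$} if it can be listed so that each element belongs to $R_i$ or is observed by an element listed before it. When $|C|<2M$ there are at most $3M^2$ choices at each place in the list. So at most $(3M^2+1)^{2M}\leq(2M)^{4M}$ such sets are rooted at $i$. For each of them, define $K(i,C)$ as follows.
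\begin{itemize}
\item If $|C|\geq M$, it is the event that $C\equiv1$ and that all other chain members observed by members of $C$ play 0.
\item If $|C|<M$, we also require that $i\leq m$, that $R_i\setminus C\equiv0$, and that $A_i$ is alarmed. Given the other requirements, whether $A_i$ is alarmed is determined by $x$ and $C$.
\end{itemize}

To see that these events cover \eqref{e:bad}, let $C_i$ be the set of chain members reached from $R_i$ by following observations through chain members who all play 1, endpoints included. On \eqref{e:bad} there is a first $i$ such that $|C_i|\geq M$ or $A_i$ is alarmed. If $|C_i|<M$, then $K(i,C_i)$ holds. Otherwise, note that $C_i$ is the union of the sets $\{v\}\cup C_h$, where $v\in R_i$ plays 1 and $v\in A_h$. Each such set has at most $M$ elements, as $h<i$. Some of them therefore have a union $C$ with $M\leq|C|<2M$, and $K(i,C)$ holds.

A nonempty $K(i,C)$ specifies fewer than $2M$ ones and at most $2M^2$ zeros. It also fixes the pattern observed by each member of $C$. Let $r_\theta$ be the product, over $C$, of the modified probabilities of playing 1 at these patterns. Then $r_1\leq\ell^{2M}r_0$. Each specified zero has conditional probability in $[1-\pi,1]$, whatever happened before. Conditioning in order of time gives
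\[
(1-\pi)^{2M^2}r_\theta\leq\tilde P^x_\theta(K(i,C))\leq r_\theta,
\]
and so
\begin{equation}\label{e:lr}
\tilde P^x_1(K(i,C))\leq(2\ell)^{2M}\tilde P^x_0(K(i,C)).
\end{equation}

Put $i'=\min\{i,m\}$. Suppose that $K(i,C)$ occurs in the modified process. Then in the original process either one of $A_1,\dots,A_{i'}$ is alarmed, or $|C|\geq M$ and $C\equiv1$. By \eqref{e:leak}, $P^x_0(A_h\text{ is alarmed})\leq\lambda^{-1}P^x_0(A_h\equiv1)$. The definition of $\Lambda_h$ now gives
\begin{equation}\label{e:charge}
\sum_xP_0(E_0,\ a^{A_0}=x)\,\tilde P^x_0(K(i,C))\leq\Lambda_{i'}+\lambda^{-1}\sum_{h\leq i'}\Lambda_h\leq\lambda^{-1}2^{i+2-j}(\Lambda_j+\eta),
\end{equation}
where the last step uses \eqref{e:growth}.

By \eqref{e:dom},
\[
P_1(E_0\setminus E'_0)\leq\kappa\sum_xP_0(E_0,\ a^{A_0}=x)\sum_{i,C}\tilde P^x_1(K(i,C)).
\]
Apply \eqref{e:lr} and \eqref{e:charge}, and sum over $C$ and $i\leq m+1$. The right side is at most
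\[
\kappa(2\ell)^{2M}(2M)^{4M}\lambda^{-1}2^{M+4}(\Lambda_j+\eta)=64M(8M)^MZ^{4M}b\cdot2^{-M-1}(\Lambda_j+\eta).
\]
Since $8M\leq Z$, we have $64M(8M)^MZ^{4M}\leq Z^{5M+2}\leq1/b$. This proves \eqref{e:loss}.

\emph{Step 5: the balance.} By symmetry, \eqref{e:loss} also bounds $P_0(E_1\setminus E'_1)$. Since $E_0$ and $E_1$ are disjoint, combining these two bounds with \eqref{e:gain} yields
\[
W'\geq W-2^{-M}(\Lambda_j+\eta)+2^{-M}\Lambda_j\geq W-\eta .\qedhere
\]
\end{proof}

Start from $A_0=A(n^*,S^*)$ and $E_\alpha=\{A_0\equiv\alpha\}$. This is a checkpoint by Lemma~\ref{l:acc}(ii). Every pattern fails to be 0-calm or fails to be 1-calm, so by \eqref{e:leak} its weight is at least $\lambda\beta(a^{S^*})\geq\lambda b$.

Now apply Lemma~\ref{l:step} repeatedly. The generations strictly increase, so the total loss of weight is at most $\sum_{n\geq1}2^{M+3-n-D}\leq\lambda b/2$. Infinitely many communities therefore err with probability at least $\lambda b/(8M)\geq Z^{-9M}$. Sizes after period $t$ do not affect $a^t$, so this is the stated bound. \qed

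\begin{proof}[\textbf{Proof of Proposition~\ref{p:upper}}]
All communities are large, since size is fixed and $g>0$. Those with $|B^t|<M$ play $z^t$. Any other community copies some $i\in B^t$ with $|B^i|\geq M$ if there is one. If there is none, it follows the majority of what it observes, which is at least $M$ conditionally independent actions $z^i$. By Hoeffding's inequality, the majority is wrong or tied with probability at most $e^{-\sigma^2M/2}$. Copying preserves this bound.
\end{proof}

\subsection*{Proof of Theorem~\ref{t:many}}

\begin{lem}\label{l:odds}
Let $Y_1,\dots,Y_d\in\{0,1\}$ be adapted to a filtration $(\mathcal F_i)$, and suppose that $y_i=\PP(Y_i=1\mid\mathcal F_{i-1})<1$. Put $Y=\sum_iY_i$. For $c>0$,
\[
\EE\,\frac{c+Y}{c+d-Y}\leq\frac{2c+(1+1/c)\sum_i\EE\,[y_i/(1-y_i)]}{2c+d}.
\]
\end{lem}

\begin{proof}
After $i$ steps, let $w$ be $c$ plus the number of ones, and let $r$ be $c$ plus the number of zeros. Put $H_i=w+w^2/r=(2c+i)w/r$, so that $H_0=2c$. With $y=y_{i+1}$,
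\[
\EE[H_{i+1}-H_i\mid\mathcal F_i]=\frac{r+1}{r}\,y+\frac{2yw}{r}-\frac{(1-y)w^2}{r(r+1)}\leq\frac{r+1}{r}\Big(y+\frac{y^2}{1-y}\Big).
\]
The inequality follows by maximizing over $w$. The last expression is at most $(1+1/c)\,y/(1-y)$. Sum over $i$.
\end{proof}

\emph{Part (a).} Let $D^t$ be the set of large communities in $B^t$. Let $y$ be the weight that \eqref{e:rule} gives to the wrong action, namely $x$ in state 0 and $1-x$ in state 1. Put $o_t=y/(1-y)$, which is defined whether $t$ is large or small. By \eqref{e:sigma}, the rule errs with conditional probability at most $y-\sigma y(1-y)$. Its odds of error are thus at most
\[
o_t\,\frac{1-\sigma(1-y)}{1+\sigma y}\leq\frac{o_t}{1+\sigma}.
\]
A small community does at least as well as the rule. Hence $\PP(a^t\neq\theta)\leq v_t$, where $v_t=\EE\,o_t$.

Let $O_t$ be the expectation of $o_t$ given the state and the sizes. It depends only on the state and $Q^1,\dots,Q^{t-1}$. Condition also on $B^t$, which is independent of earlier play. Apply Lemma~\ref{l:odds} to the mistakes of the members of $D^t$ in order of time, conditioning each on all earlier actions and on all neighborhoods up to its own. With $\rho^2=(1+1/c)/(1+\sigma)<1$, we obtain
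\begin{equation}\label{e:rec}
O_t\leq\EE_{B^t}\,\frac{2c+\rho^2\sum_{i\in D^t}O_i}{2c+|D^t|}.
\end{equation}
In particular, $O_t\leq1$ by induction.

Next we average over the sizes. Fix $B^t=B$ with $|B|=n$. By Chebyshev's inequality, $|D^t|<\rho gn$ has probability at most $2/[(1-\rho)^2g(n+1)]$. On this event the fraction in \eqref{e:rec} is at most 1. Off it, the denominator is at least $\rho g(n+1)$. Also $\EE[O_i\mathbf 1\{i\text{ is large}\}]=gv_i$, because $O_i$ does not depend on $Q^i$. So, for a constant $C_0$ depending only on $\sigma$ and $g$,
\begin{equation}\label{e:avg}
v_t\leq\EE\,\frac{C_0+\rho\sum_{i\in B^t}v_i}{1+|B^t|}.
\end{equation}
As $|B^t|\to\infty$ in probability, the contribution of $C_0$ and of any finite set of periods vanishes. Thus $\limsup v_t\leq\rho\limsup v_t$, and $v_t\to0$.

\emph{Part (b).} Large communities outside $T$ play $z^t$. Let $t\in T$. If at least half of $B^t$ lies in $T$, a large community $t$ uses \eqref{e:rule} with $B^t\cap T$ in place of $B^t$. Otherwise, let $d$ be the number of large communities in $B^t\setminus T$. It then uses the cutoff rule with $x=1-1/(d+2)$ if most of them played 1, and with $x=1/(d+2)$ if not.

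Define $o_t$, $O_t$ and $v_t$ for $t\in T$ as before. In the second case, Hoeffding's inequality bounds the expectation of $o_t$, given the state, the sizes and $B^t$, by
\[
\psi(d)=\frac1{d+1}+(d+1)e^{-\sigma^2d/2}.
\]
This function is bounded and tends to zero. By induction, $O_t\leq\sup\psi$. In the first case, the fraction in \eqref{e:avg} remains a valid bound, with $B^t\cap T$ in place of $B^t$ and a larger $C_0$. The contribution of the second case vanishes along $T$, since $d$ is binomial with at least $|B^t|/2$ trials and success probability $g$. Again $\limsup v_t\leq\rho\limsup v_t$ along $T$, so $v_t\to0$ along $T$. \qed

\end{document}
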